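\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\uncut}{uncut}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Linear Quadratic Covariance Steering with Fisher--Rao and Other Invariant Terminal Costs: A Complexity Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the complexity of continuous-time linear quadratic covariance steering with a terminal cost $\tr g(\Sigma_d^{-1/2}\Sigma_1\Sigma_d^{-1/2})$, where $\Sigma_1$ and $\Sigma_d$ are the controlled and the desired terminal covariances. For regular $g$ growing more slowly than $\sqrt{s}$, we prove a dichotomy. If $g(s)-\log s$ is convex, then the optimal controller is unique and a matrix recursion finds it at a dimension-free linear rate. Otherwise, the optimal cost is NP-hard to approximate within some constant factor, even for decoupled noisy integrators with well-conditioned data. The squared Fisher--Rao distance is on the hard side for every positive weight. The reverse Kullback--Leibler, Stein and R\'enyi divergences change sides at explicit critical weights. We prove the same hardness for the Gaussian Gromov--Wasserstein terminal cost.
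\end{abstract}

\section{Introduction}
The subject of this paper is the computational complexity of the linear quadratic (LQ) covariance steering problem
\begin{subequations}\label{OCP}
\begin{align}
&\OPT:=\inf_{K}\ \phi(\Sigma_1,\Sigma_d)+\int_{t_0}^{t_1}\mathbb{E}\big(|u_t|^2+x_t^\top Q_tx_t\big)\dd t,\\
&\dd x_t=A_tx_t\,\dd t+B_tu_t\,\dd t+B_t\,\dd w_t,\\
&u_t=K_tx_t,\qquad x_{t_0}\sim\mathcal{N}(0,\Sigma_0).
\end{align}
\end{subequations}
Here $x_t\in\mathbb{R}^n$, $w_t$ is a standard Wiener process, and the gain $K_t$ is deterministic and continuous. The matrix $\Sigma_1$ is the covariance of $x_{t_1}$, and $\Sigma_d$ is its desired value. Our main class of terminal costs is
\begin{equation}\label{phig}
\phi(\Sigma_1,\Sigma_d)=\tr g\big(\Sigma_d^{-1/2}\Sigma_1\Sigma_d^{-1/2}\big).
\end{equation}
These costs are invariant under linear changes of the state coordinates. For $g(s)=\frac12\log^2s$, \eqref{phig} is the squared Fisher--Rao distance between $\Sigma_1$ and $\Sigma_d$. The function $g$ is fixed, and the matrices form the input. We assume the following.
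\begin{itemize}
\item[\textbf{A1.}] $(A_t,B_t)$ is continuous, and controllable on $[t_0,t_1]$.
\item[\textbf{A2.}] $Q_t\succeq0$ is continuous.
\item[\textbf{A3.}] $\Sigma_0,\Sigma_d\succ0$.
\item[\textbf{A4.}] $g$ is real analytic on $(0,\infty)$, $g(1)=0$, and $(s-1)g'(s)\ge0$.
\item[\textbf{A5.}] $g''\ge0$ near $0$, and $\liminf_{s\to\infty}sg''(s)\ge0$.
\end{itemize}
Throughout, we write
\[
h(s):=g(s)-\log s .
\]

\subsubsection*{Motivation}
Sial and Halder \cite{SH} proposed a matrix recursion for \eqref{OCP} with the Hilbert--Schmidt terminal cost. They noted that this cost disregards the Riemannian geometry of covariances. They asked whether recursions with convergence guarantees exist for other costs, and named the Bures--Wasserstein and Fisher--Rao metrics. The squared Bures--Wasserstein distance is convex in $\Sigma_1$. The squared Fisher--Rao distance is not, but it is geodesically convex, and the running cost has a closed form. One may therefore hope for a hidden convexity. We show that, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time method solves the Fisher--Rao problem globally, and we locate the point at which tractability is lost.

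\subsubsection*{Related works on covariance steering with terminal cost}
The problem with prescribed $\Sigma_1$ was solved by Chen, Georgiou and Pavon \cite{CGP}. Halder and Wendel \cite{HW} introduced the Wasserstein terminal cost. In discrete time, convex reformulations are known for Wasserstein \cite{BB} and Kullback--Leibler \cite{NGK} penalties. For the Gaussian Gromov--Wasserstein cost, Morimoto and Kashima \cite{MK} gave a local difference-of-convex algorithm and raised the question of its complexity. Classical hardness results in linear control rely on restrictions on the controller \cite{BT}. To our knowledge, no hardness result was known for \eqref{OCP}, where the whole state is observed and the gain is unconstrained.

\subsubsection*{Related works on optimization over orthogonal matrices}
General quadratic programs on Grassmann and Stiefel manifolds are NP-hard \cite{LLY,TKLL}. Closer to our needs, Shu \cite{Shu} proved NP-hardness of the unbalanced Procrustes problem. Chen and Xia \cite{CX} proved it for minimizing $\tr(AUBU^\top)$ plus a rank-one linear term over orthogonal $U$. These two results concern exact optimization. We need a problem of the latter type, with a general linear term, that has bounded coefficient matrices and a gap proportional to $n$. Proposition \ref{prop:core} supplies it.

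Two ideas in our reduction are borrowed. Producing an interaction at second order from a degenerate set of minimizers is the principle of perturbation gadgets \cite{KKR}; a related block construction appears in \cite{CX}. Obtaining a uniform spectral gap from property (T) is due to Margulis \cite{Mar}, and its use for the conjugation action appears in \cite{LZ}.

\subsubsection*{Contributions}
\begin{itemize}
\item We prove that if a single \emph{one-dimensional} instance of \eqref{OCP}--\eqref{phig} has two optimal gains, then $\OPT$ is NP-hard to approximate within some constant factor (Theorem \ref{thm:hard}).
\item We give a linearly convergent recursion whenever $h$ is convex, which allows nonconvex $\phi$ (Theorem \ref{thm:easy}). For $g=o(\sqrt s)$ the two theorems cover all cases (Theorem \ref{thm:dich}).
\item We settle the complexity for the Fisher--Rao, reverse Kullback--Leibler, Stein and R\'enyi costs at every weight (Corollaries \ref{cor:FR} and \ref{cor:KL}). We do the same for the Gaussian Gromov--Wasserstein cost (Theorem \ref{thm:GW}).
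\end{itemize}

\subsubsection*{Notational preliminaries}
We write $\langle X,Y\rangle=\tr(X^\top Y)$, $\|X\|$ for the Frobenius norm, $\|X\|_2$ for the operator norm, and $[X,Y]=XY-YX$. A \emph{reflection} is a symmetric orthogonal matrix. Constants in $\cO(\cdot)$ never depend on the dimension. If $\|X\|_2\le1$ and $V$ is an orthogonal polar factor of $X$, then the singular value decomposition gives
\begin{equation}\label{polar}
\|X-V\|^2\le\tr(I-X^\top X).
\end{equation}
Scalar functions act on symmetric matrices spectrally. By the Daletskii--Krein formula \cite[Ch.~V]{Bha}, the second derivative of $\tr f$ at $\diag(z_i)$ in a symmetric direction $X$ is $\sum_{i,j}f'[z_i,z_j]X_{ij}^2$, where $f'[\cdot,\cdot]$ is the divided difference of $f'$.

\subsubsection*{Organization}
Sec.~\ref{sec:opt} reduces \eqref{OCP} to a problem in the terminal covariance. Sec.~\ref{sec:con} constructs the hard instances. Sec.~\ref{sec:main} contains the recursion and the dichotomy. Sec.~\ref{sec:ex} treats specific costs, and Sec.~\ref{sec:end} states what remains open. Two auxiliary lemmas are proved in the Appendix.

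\section{Conditions for Optimality}\label{sec:opt}
Let $\bar P_t\succeq0$ solve
\[
-\dot{\bar P}_t=A_t^\top\bar P_t+\bar P_tA_t-\bar P_tB_tB_t^\top\bar P_t+Q_t,\qquad \bar P_{t_1}=0.
\]
Let $\dot\Psi_t=-\Psi_t(A_t-B_tB_t^\top\bar P_t)$ with $\Psi_{t_1}=\Sigma_d^{-1/2}$. Define
\begin{gather*}
\bar B_t:=\Psi_tB_t,\qquad G_t:=\int_t^{t_1}\bar B_\tau\bar B_\tau^\top\dd\tau,\qquad S:=\Psi_{t_0}\Sigma_0\Psi_{t_0}^\top,\\
M:=G_{t_0}^{-1},\qquad C:=MSM.
\end{gather*}
Feedback preserves controllability, so $M,C\succ0$. Conversely, any $M,C\succ0$ arise from the data
\begin{equation}\label{realize}
[t_0,t_1]=[0,1],\quad A=Q=0,\quad B=M^{-1/2},\quad\Sigma_0=M^{-1}CM^{-1},\quad\Sigma_d=I.
\end{equation}
For $z\ge0$, let $\rho(z)\ge0$ solve $\rho(1+\rho)=z$, and put $f:=\log(1+\rho)-2\rho$. Then
\begin{equation}\label{fder}
f'=-\frac1{1+\rho},\qquad f'[z_i,z_j]=\frac1{(1+\rho_i)(1+\rho_j)(1+\rho_i+\rho_j)},\qquad\rho_i:=\rho(z_i).
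\end{equation}
In particular, $f''$ is positive and decreasing, with $f''(0)=1$. For $\Sigma\succ0$, set
\[
R(\Sigma):=C^{1/2}\big(I+\rho(C^{1/2}\Sigma C^{1/2})\big)^{-1}C^{1/2}.
\]
The next proposition is a form of known results on Gaussian Schr\"odinger bridges \cite{CGP,JMPC,MGM}. We prove it in the form that we need.

\begin{proposition}\label{prop:J}
Let $\Sigma\succ0$. Among the gains for which $\Sigma_d^{-1/2}\Sigma_1\Sigma_d^{-1/2}=\Sigma$, the least running cost is
\begin{equation}\label{J}
J(\Sigma)=J_0+\langle M,\Sigma\rangle+\tr f(C^{1/2}\Sigma C^{1/2})-\log\det\Sigma,
\end{equation}
where $J_0:=\bar J+\langle M,S\rangle-\log\det M-n$ and $\bar J:=\langle\bar P_{t_0},\Sigma_0\rangle+\int\tr(B_t^\top\bar P_tB_t)\dd t$. It is attained only by
\begin{equation}\label{gain}
K_t=-B_t^\top\big(\bar P_t+\Psi_t^\top P(I+G_tP)^{-1}\Psi_t\big),\qquad P:=\Sigma^{-1}+R(\Sigma)-M.
\end{equation}
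\end{proposition}
\begin{proof}
Put $v_t:=u_t+B_t^\top\bar P_tx_t$ and $z_t:=\Psi_tx_t$. Completing the square shows that the running cost is $\bar J+\mathbb{E}\int|v_t|^2\dd t$. Also $\dd z_t=\bar B_t(v_t\dd t+\dd w_t)$, and $z_{t_0}$ has covariance $S$.

Let $\varrho:=\rho(C^{1/2}\Sigma C^{1/2})$ and $Y:=M+P$. From $\varrho(I+\varrho)=C^{1/2}\Sigma C^{1/2}$ we get
\begin{equation}\label{Y}
Y=C^{1/2}\varrho^{-1}C^{1/2}\succ0,\qquad\Sigma=Y^{-1}CY^{-1}+Y^{-1}.
\end{equation}
The matrix $I+G_t^{1/2}PG_t^{1/2}$ is the sum of $I-G_t^{1/2}MG_t^{1/2}\succeq0$ and $G_t^{1/2}YG_t^{1/2}\succeq0$. These have no common null vector, so $I+G_tP$ is invertible. Thus $\hat P_t:=P(I+G_tP)^{-1}$ is well defined and symmetric. It satisfies
\[
\dot{\hat P}_t=\hat P_t\bar B_t\bar B_t^\top\hat P_t,\qquad\hat P_{t_0}=M-MY^{-1}M,\qquad\tr(\bar B_t^\top\hat P_t\bar B_t)=-\tfrac{\dd}{\dd t}\log\det(I+G_tP).
\]
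If $z_{t_1}$ has covariance $\Sigma$, then It\^o's formula for $z_t^\top\hat P_tz_t$ gives
\begin{equation}\label{ito}
\mathbb{E}\!\int|v_t|^2\dd t=\langle M,S\rangle-\langle C,Y^{-1}\rangle+\log\det(M^{-1}Y)-\langle P,\Sigma\rangle+\mathbb{E}\!\int|v_t+\bar B_t^\top\hat P_tz_t|^2\dd t.
\end{equation}
The last term vanishes exactly for the gain \eqref{gain}.

Under that gain, $\zeta_t:=(I+G_tP)^{-1}z_t$ obeys $\dd\zeta_t=(I+G_tP)^{-1}\bar B_t\dd w_t$. Its covariance starts at $Y^{-1}CY^{-1}$ and has derivative $-\frac{\dd}{\dd t}\{(I+G_tP)^{-1}G_t\}$. Hence $z_{t_1}=\zeta_{t_1}$ has covariance $Y^{-1}CY^{-1}+Y^{-1}=\Sigma$, so \eqref{gain} is feasible.

Finally, $\langle C,Y^{-1}\rangle=\tr\varrho$, and $Y\Sigma$ is similar to $I+\varrho$. Substituting these into \eqref{ito} gives \eqref{J}.
\end{proof}

Thus $\OPT=\inf_{\Sigma\succ0}\{J(\Sigma)+\tr g(\Sigma)\}$, and optimal gains correspond one-to-one to minimizers.

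\begin{remark}
By \eqref{fder}, $\nabla J(\Sigma)=M-R(\Sigma)-\Sigma^{-1}=-P$. Stationarity is therefore the transversality condition $P=g'(\Sigma)$. In the coordinates $z_t$, the matrix $H_1=\Sigma_1^{-1}-P_1$ of \cite{CGP,SH} is $M-R(\Sigma)$.
\end{remark}

\begin{lemma}\label{lem:clip}
Let $\mu:=\lambda_{\min}(M)$, and let
\[
0<\alpha\le\min\{1,\|M\|_2^{-1}\},\qquad\beta\ge\max\{1,\,2/\mu,\,4\|C\|_2/\mu^2\}.
\]
Moving an eigenvalue of $\Sigma$ from outside $[\alpha,\beta]$ to the nearest endpoint, with the eigenvectors fixed, strictly decreases $J$. Hence $J+\tr g$ has a minimizer, and every minimizer satisfies $\alpha I\preceq\Sigma\preceq\beta I$.
\end{lemma}
\begin{proof}
The derivative of $J$ with respect to an eigenvalue $s$, with unit eigenvector $v$, is $v^\top(M-R)v-1/s$. This is negative for $s<\alpha$. The identity $R\Sigma R+R=C$ and the inequality $\Sigma\succeq svv^\top$ give $s(v^\top Rv)^2\le\|C\|_2$. So the derivative is positive for $s>\beta$. By \textbf{A4}, the move does not increase $\tr g$.
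\end{proof}

\section{Construction of Hard Instances}\label{sec:con}
We first find a scalar instance with two optimal variances. For $n$ copies of it, the optimal covariances are parameterized by all $n\times n$ reflections. We then perturb the data so that, to second order, the cost is a quadratic function of the reflection. Finally, we encode MAX-CUT in that function.

\subsection{Scalar instances with two optimal gains}
\begin{definition}\label{def:well}
A \emph{double well} consists of numbers $m,c>0$ and $0<a<b$, together with a compact interval $I_x\subset(0,\infty)$ and a smooth function $h_x$ for each $x\in\{a,b\}$. We require that
\[
e_x(s):=ms+f(cs)+h_x(s)
\]
has $x$ as its unique minimizer on $I_x$, that $x$ is interior to $I_x$, that $e_x''(x)>0$, and that $e_a(a)=e_b(b)$. We put
\begin{gather}
\rho_x:=\rho(cx),\qquad\kappa_x:=1+2\rho_x,\qquad\theta:=1+\rho_a+\rho_b,\qquad D:=\rho_b-\rho_a,\nonumber\\
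\gamma:=\frac{D^2}2\sum_{x\in\{a,b\}}\left(\frac1{\kappa_x^2\,e_x''(x)}-\frac{\kappa_x+\kappa_x^{-1}}{4c^2}\right).\label{gamma}
\end{gather}
\end{definition}

For $n=1$ and $(M,C)=(m,c)$, the objective equals $e(s):=ms+f(cs)+h(s)$ up to a constant. Consider the condition
\begin{equation}\label{H}
-s^2h''(s)>\frac{r^2}{1+2r}\quad\text{for some }s>0,\quad\text{where }r:=\max\{0,sh'(s)\}.\tag{H}
\end{equation}

\begin{proposition}\label{prop:well}
Condition \eqref{H} holds if and only if some instance with $n=1$ has more than one optimal gain. In that case, $m,c>0$ can be chosen so that $e$ has exactly two global minimizers $a<b$, both with $e''>0$, and so that \eqref{gamma} with $e_a=e_b=e$ gives $\gamma>0$.
\end{proposition}
\begin{proof}
\textbf{Critical points.} For $m\ge0$, put
\[
q:=-s^2h'',\qquad r_m:=\max\{0,\,s(m+h')\},\qquad\chi_m:=r_m(1+r_m)/s.
\]
Since $se'(s)=s(m+h'(s))-\rho(cs)$, the sign of $e'$ is that of $\chi_m-c$. Wherever $r_m>0$, we have $sr_m'=r_m-q$, and hence
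\begin{equation}\label{chi}
s^2\chi_m'=r_m^2-(1+2r_m)q.
\end{equation}
At a critical point of $e$, we also have $e''=\chi_m'/(1+2r_m)$.

Let $\mathcal{I}:=\{s>0:q(s)>0\}$. On its closure, define
\[
m_*(s):=-h'(s)+\frac{q+\sqrt{q^2+q}}s.
\]
Suppose $r_m(s)>0$. By \eqref{chi}, $\chi_m'(s)$ is positive if $s\notin\mathcal{I}$, and has the sign of $m-m_*(s)$ if $s\in\mathcal{I}$.

Condition \eqref{H} says exactly that $m_*>0$ somewhere on $\mathcal{I}$. If it fails, then for every $m>0$ the function $\chi_m$ is strictly increasing where it is positive. Then $e$ has only one critical point. From now on, assume \eqref{H}.

\textbf{The maximum of $m_*$.} By \textbf{A5}, $\mathcal{I}$ is bounded away from $0$, and $q(s)=o(s)$ as $s\to\infty$ in $\mathcal{I}$. By \textbf{A4}, $m_*(s)\le(2q+3/2)/s$ for $s\ge1$. So $m_*$ attains a maximum $\bar m>0$ at some point $\bar s$ of the closure of $\mathcal{I}$.

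Let $s_0$ be a boundary point of $\mathcal{I}$. It is a zero of the analytic function $q$, of some finite order $k$. As $s\to s_0$ in $\mathcal{I}$, the term $\sqrt{q^2+q}$ has exact order $|s-s_0|^{k/2}$, while $h'(s)-h'(s_0)=\cO(|s-s_0|^{k+1})$. Thus $m_*(s)>m_*(s_0)$ for $s\in\mathcal{I}$ near $s_0$.

It follows that $\bar s\in\mathcal{I}$, and that the analytic function $m_*$ is not constant on the component of $\bar s$. Choose a small interval $[s_-,s_+]\subset\mathcal{I}$ around $\bar s$ on which $r_{\bar m}>0$, and on which $m_*$ strictly increases up to $\bar s$ and then strictly decreases.

\textbf{Two minimizers.} The function $\chi_{\bar m}$ is nondecreasing on $(0,\infty)$ and strictly increasing on $[s_-,s_+]$. Choose $c_\pm$ with
\[
\chi_{\bar m}(s_-)<c_-<\chi_{\bar m}(\bar s)<c_+<\chi_{\bar m}(s_+).
\]
Let $c\in[c_-,c_+]$, and let $m<\bar m$ be close to $\bar m$. By Lemma \ref{lem:clip}, the global minimizers of $e$ lie in a fixed compact set, on which $\chi_m\to\chi_{\bar m}$ uniformly. They solve $\chi_m=c$. Therefore they lie in $(s_-,s_+)$, to the left of $\bar s$ if $c=c_-$, and to the right of $\bar s$ if $c=c_+$.

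On $[s_-,s_+]$, the derivative $\chi_m'$ has two zeros $s'<\bar s<s''$ and the sign pattern $+,-,+$. So $[s',s'']$ contains no local minimizer of $e$. Each of $[s_-,s']$ and $[s'',s_+]$ contains at most one, and $e''>0$ there.

For each of these two intervals, the set of $c\in[c_-,c_+]$ for which it contains a global minimizer is closed and nonempty. The two sets cover $[c_-,c_+]$, so they intersect. This gives $c$, $a$ and $b$.

\textbf{The sign of $\gamma$.} Let $s_\pm\to\bar s$ and $m\to\bar m$. Then $e''(a)$ and $e''(b)$ tend to $0$, because $\chi_{\bar m}'(\bar s)=0$. Meanwhile $c,\kappa_a,\kappa_b$ have finite positive limits. So the sum in \eqref{gamma} is eventually positive.
\end{proof}

\subsection{Mapping $(W,L)\mapsto(M,C)$}
Fix a double well, and put
\[
\tau_x:=\frac{\theta^2\rho_x^2}{2c^2\kappa_x}-\frac{D^2}{2\kappa_x^2\,e_x''(x)},\qquad x\in\{a,b\}.
\]
For symmetric $n\times n$ matrices $W,L$ and small $\delta>0$, define
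\begin{equation}\label{MC}
M:=mI+\delta W,\qquad C:=cI+\delta\theta W+\delta^2L',\qquad L':=\frac cD\Big((\tau_b-\tau_a)W^2+\frac{|\gamma|}2L\Big).
\end{equation}
Given a reflection $Z$ and an orthonormal eigenbasis $(v_i)$ of $Z$, assign the label $x_i:=a$ if $Zv_i=-v_i$, and $x_i:=b$ otherwise. Let $\cE(Z)$ be the minimum of
\begin{equation}\label{Eobj}
\langle M,\Sigma\rangle+\tr f(C^{1/2}\Sigma C^{1/2})+\sum_ih_{x_i}(s_i),\qquad\Sigma=\sum_is_iv_iv_i^\top,
\end{equation}
over all such bases and all $s_i\in I_{x_i}$.

\begin{proposition}\label{prop:exp}
Uniformly in $n$, in $Z$, and in $W,L$ of bounded operator norm,
\begin{equation}\label{expansion}
\cE(Z)=E_0+\frac{\delta^2}8\Big(\gamma\,\|[W,Z]\|^2-2|\gamma|\langle L,Z\rangle\Big)+\cO(\delta^3n).
\end{equation}
Here $E_0$ is a linear combination of $n$, $\tr W$, $\tr W^2$ and $\tr L$, with coefficients depending only on $\delta$ and the double well.

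If $\tr W=\langle W,Z\rangle=0$, then the value \eqref{expansion} is attained, up to $\cO(\delta^3n)$, at a point with $s_i=x_i+\cO(\delta)$ and $\sum_is_i=\sum_ix_i$.
\end{proposition}
\begin{proof}
\textbf{Expansion in $\delta$.} Take matrix entries in the basis $(v_i)$, and write $\rho_i:=\rho(cs_i)$. We have $\tr f(C^{1/2}\Sigma C^{1/2})=\tr f(\Sigma^{1/2}C\Sigma^{1/2})$, and we expand the latter about $c\Sigma$. By \eqref{fder}, the quantity \eqref{Eobj} equals
\begin{equation}\label{taylor}
\sum_i\big(e_{x_i}(s_i)+\delta W_{ii}\psi(s_i)\big)+\delta^2\bigg(\frac{\theta^2}{2c^2}\sum_{i,j}\frac{\rho_i\rho_jW_{ij}^2}{1+\rho_i+\rho_j}-\frac1c\sum_i\rho_iL'_{ii}\bigg)+\cO(\delta^3n),
\end{equation}
where $\psi(s):=s-\theta\rho(cs)/c$. To justify the remainder, note that $f$ is holomorphic in the right half-plane and that the spectrum of $c\Sigma$ lies in a fixed compact subset of $(0,\infty)$. Cauchy's formula and the Neumann series then give a remainder $\cO(\delta^3)$ in operator norm. The choice of $\theta$ ensures that
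\[
\psi(a)=\psi(b)=-\rho_a\rho_b/c,\qquad\psi'(x)^2=D^2/\kappa_x^2\quad(x=a,b).
\]

\textbf{Minimizing over the eigenvalues.} Replace each $\rho_i$ by $\rho_{x_i}$ in the $\delta^2$ term of \eqref{taylor}. Since $\sum_jW_{ij}^2\le\|W\|_2^2$, the error is at most $c_1\delta^2\sum_i|s_i-x_i|$ for a constant $c_1$. The variables $s_i$ now separate.

On $I_x$, the difference $e_x(s)-e_x(x)$ is at least a positive constant times $(s-x)^2$. Hence, for bounded $y$, the minimizer of $e_x(s)+\delta y\psi(s)-c_1\delta^2|s-x|$ lies within $\cO(\delta)$ of $x$. By Taylor's formula, the minimum is
\[
e_x(x)+\delta y\psi(x)-\frac{\delta^2y^2D^2}{2\kappa_x^2\,e_x''(x)}+\cO(\delta^3).
\]
With $y=W_{ii}$, this gives a lower bound for \eqref{taylor}. It is attained, up to $\cO(\delta^3n)$, at
\begin{equation}\label{witness}
s_i=x_i-\delta W_{ii}\,\psi'(x_i)/e_{x_i}''(x_i).
\end{equation}

\textbf{Minimizing over the basis.} Let $\Pi_a:=(I-Z)/2$ and $\Pi_b:=(I+Z)/2$. The only terms that still depend on the basis are negative multiples of $\sum_{i:x_i=x}W_{ii}^2$. This sum is at most $\|\Pi_xW\Pi_x\|^2$, with equality when the basis diagonalizes $\Pi_xW\Pi_x$. Therefore
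\[
\cE(Z)=ne_a(a)+\delta\psi(a)\tr W+\delta^2\bigg(\frac{\theta\rho_a\rho_b}{c^2}\|\Pi_aW\Pi_b\|^2+\sum_x\Big(\tau_x\|\Pi_xW\Pi_x\|^2-\frac{\rho_x}c\langle L',\Pi_x\rangle\Big)\bigg)+\cO(\delta^3n).
\]
Now substitute $\|\Pi_xW\Pi_x\|^2=\langle W^2,\Pi_x\rangle-\|\Pi_aW\Pi_b\|^2$. The coefficient of $\|\Pi_aW\Pi_b\|^2=\frac18\|[W,Z]\|^2$ becomes $\theta\rho_a\rho_b/c^2-\tau_a-\tau_b$. This equals $\gamma$, because $\kappa_a=\theta-D$ and $\kappa_b=\theta+D$ give
\[
\theta^2\Big(\frac{\rho_a^2}{\kappa_a}+\frac{\rho_b^2}{\kappa_b}\Big)-2\theta\rho_a\rho_b=\frac{D^2}4\sum_x(\kappa_x+\kappa_x^{-1}).
\]
The part that is linear in $Z$ is
\[
\tfrac12\big\langle(\tau_b-\tau_a)W^2-(D/c)L',\,Z\big\rangle=-\tfrac14|\gamma|\langle L,Z\rangle.
\]
The remaining terms form $E_0$. This proves \eqref{expansion}.

For the last claim, $\tr W=\langle W,Z\rangle=0$ implies $\langle W,\Pi_x\rangle=0$ for both labels. So the corrections in \eqref{witness} sum to zero.
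\end{proof}

\subsection{Mapping a graph to $(W,L)$}
For an $n\times n$ matrix $U$, define
\[
F(U):=\|[W,U]\|^2-2\langle L,U\rangle.
\]

\begin{proposition}\label{prop:core}
There is $\eta_0>0$ for which the following problem is NP-hard. The input consists of a diagonal $W\succeq0$, a symmetric $L$ with zero diagonal, and a rational $F_0=\cO(n)$. The entries of $W$ and $L$ come from a fixed finite set of rationals, and $L$ has a bounded number of nonzero entries per row. The task is to distinguish between
\begin{itemize}
\item[] \emph{YES:} $F(U)\le F_0$ for some reflection $U$;
\item[] \emph{NO:} $F(U)\ge F_0+\eta_0n$ for every orthogonal $U$.
\end{itemize}
\end{proposition}
\begin{proof}
Consider a graph with $N$ vertices and maximum degree three. For $y\in\{\pm1\}^N$, let $\uncut(y)$ count the edges whose ends have equal signs, and let $u^\star:=\min_y\uncut(y)$. We use the gap hardness of MAX-CUT on such graphs \cite{AK,BK}: there is a rational $\eta>0$ such that, given also an integer $0\le u_0\le3N/2$, it is NP-hard to distinguish $u^\star\le u_0$ from $u^\star\ge u_0+\eta N$. We may assume that $N$ is large.

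\textbf{The instance.} Choose distinct primes $p_1,\dots,p_N\in[N^2,2N^2]$; they exist by the prime number theorem. Let $\cX_l$ be the set of points of the projective plane over $\mathbb{F}_{p_l}$. Let $\cX$ be the disjoint union of these sets, $\nu:=|\cX|$ and $d:=N^4$. Then $d\le|\cX_l|\le5d$, so $Nd\le\nu\le5Nd$.

The group $\mathrm{SL}_3(\mathbb{Z})$ permutes each $\cX_l$. Let $\Omega_4,\dots,\Omega_9$ be the $\nu\times\nu$ permutation matrices of its six elementary generators, and let $\Omega_3:=I$.

Number the points of each plane. Let $\Gamma$ be the symmetric $0$--$1$ matrix that joins the $t$th point of $\cX_l$ to the $t$th point of $\cX_{l'}$, for every edge $ll'$ and every $t\le d$. Let $Z_y$ be the diagonal matrix equal to $y_l$ on $\cX_l$. Then
\begin{equation}\label{cut}
\|\Gamma\|_2\le3,\qquad[Z_y,\Omega_k]=0,\qquad\|Z_y\Gamma+\Gamma Z_y\|^2=8d\uncut(y).
\end{equation}

Let $0<\epsilon\le1\le\lambda$ be rational constants, to be fixed below. Define a symmetric matrix $T$ of size $n:=9\nu$, with $\nu\times\nu$ blocks, by
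\[
T_{12}:=\epsilon\Gamma,\qquad T_{1k}:=I,\qquad T_{2k}:=\Omega_k\qquad(3\le k\le9).
\]
All other blocks on or above the diagonal are zero. Set
\begin{equation}\label{WL}
W:=\lambda\diag(I,2I,\dots,9I),\qquad L_{ij}:=\lambda|i-j|\,T_{ij}.
\end{equation}
Lemma \ref{lem:block} in the Appendix relates $F$ to the following function of nine orthogonal $\nu\times\nu$ matrices:
\[
\cR(V_1,\dots,V_9):=\sum_{i<j}\|V_i^\top T_{ij}+T_{ij}V_j\|^2.
\]
Implied constants in the rest of the proof do not depend on $\epsilon$ or $\lambda$.

\textbf{Upper bound.} Take the reflections $V_1=V_2=Z_y$ and $V_3=\dots=V_9=-Z_y$, with $y$ optimal. By \eqref{cut}, they give $\cR=8\epsilon^2du^\star$.

\textbf{Lower bound.} Let $(V_i)$ minimize $\cR$. By the upper bound, every term of $\cR$ is $\cO(\epsilon^2\nu)$. The terms $(1,k)$ and $(2,3)$ show that $-V_3,\dots,-V_9$ and $V_2^\top$ are all within $\cO(\epsilon\sqrt\nu)$ of $V_1^\top$. The terms $(2,k)$ then give $\|[V_1^\top,\Omega_k]\|=\cO(\epsilon\sqrt\nu)$ for all $k$.

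For large $N$ we have $\sqrt N\le\epsilon\sqrt\nu$. So Lemma \ref{lem:rigid} in the Appendix yields $y$ such that $V_1$ and $V_2$ are within $\cO(\epsilon\sqrt\nu)$ of $Z_y$. The term $(1,2)$ and \eqref{cut} now give
\[
\cR\ge8\epsilon^2d\uncut(y)-\cO(\epsilon^3\nu)\ge8\epsilon^2du^\star-\cO(\epsilon^3\nu).
\]

\textbf{The gap.} By Lemma \ref{lem:block}, the minimum of $F$ over orthogonal matrices and its minimum over reflections both equal
\[
4\epsilon^2du^\star-\|T\|^2+\cO(\epsilon^3\nu+\nu/\lambda).
\]
Fix $\epsilon$ small and then $\lambda$ large, so that the error is at most $\epsilon^2\eta Nd$. Put $F_0:=4\epsilon^2du_0-\|T\|^2+\epsilon^2\eta Nd$. The gap is then at least $2\epsilon^2\eta Nd\ge(2\epsilon^2\eta/45)\,n$. Since $n=\cO(N^5)$, the construction takes polynomial time.
\end{proof}

\section{Recursive Algorithm and the Dichotomy}\label{sec:main}
\subsection{Convergence}
The term $-\log\det\Sigma$ in \eqref{J} comes from the noise, and it can offset nonconvexity of $\phi$. A similar effect of diffusion is known in mean field games \cite{CP}. We exploit it through the standard forward--backward splitting \cite{CW}. With $\beta$ as in Lemma \ref{lem:clip} and $\ell:=\|C\|_2^2$, define
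\begin{equation}\label{rec}
\Sigma^{(0)}:=I,\qquad\Sigma^{(k+1)}:=\pi\Big(\Sigma^{(k)}-\frac{M-R(\Sigma^{(k)})}\ell\Big),\qquad\pi(y):=\operatorname*{arg\,min}_{0<s\le\beta}\Big\{h(s)+\frac\ell2(s-y)^2\Big\}.
\end{equation}
Besides matrix products, one step takes two symmetric eigendecompositions and $n$ scalar minimizations.

\begin{theorem}\label{thm:easy}
Suppose that $h$ is convex on $(0,\beta]$. Then \eqref{OCP}--\eqref{phig} has a unique optimal gain. It is given by \eqref{gain} at a matrix $\Sigma^\star$, and
\[
\|\Sigma^{(k)}-\Sigma^\star\|\le(1-\sigma)^k\beta\sqrt n,\qquad\sigma:=f''\big(\beta\|C\|_2\big)\frac{\lambda_{\min}(C)^2}{\|C\|_2^2}\in(0,1).
\]
\end{theorem}
\begin{proof}
By Lemma \ref{lem:clip}, we may minimize over the convex set $\mathcal{D}:=\{0\prec\Sigma\preceq\beta I\}$. On $\mathcal{D}$, the function $\tr h$ is convex, and it tends to $+\infty$ as $\Sigma$ becomes singular.

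The rest of the objective is $J_0+\langle M,\Sigma\rangle+\tr f(C^{1/2}\Sigma C^{1/2})$, whose gradient is $M-R(\Sigma)$. By \eqref{fder}, the eigenvalues of its Hessian on $\mathcal{D}$ lie in $[\sigma\ell,\ell]$. So the minimizer $\Sigma^\star$ is unique, and the argument of $\pi$ in \eqref{rec} is a $(1-\sigma)$-Lipschitz function of $\Sigma^{(k)}\in\mathcal{D}$.

By the Hoffman--Wielandt inequality, $\pi(X)$ minimizes $\tr h(\Sigma)+\frac\ell2\|\Sigma-X\|^2$ over $\mathcal{D}$. Thus $X\mapsto\pi(X)$ is the proximal map of a convex function, and is nonexpansive. Optimality makes $\Sigma^\star$ a fixed point of \eqref{rec}. The bound follows from $\|I-\Sigma^\star\|\le\beta\sqrt n$.
\end{proof}

\subsection{Hardness}
\begin{theorem}\label{thm:hard}
Suppose that \eqref{H} holds, or equivalently that some scalar instance has two optimal gains. Then there is $\varepsilon_g>0$ such that approximating $\OPT$ within a factor $1+\varepsilon_g$ is NP-hard. This remains true when
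\begin{itemize}
\item $[t_0,t_1]=[0,1]$, $A=Q=0$ and $\Sigma_d=I$;
\item $B$ is constant and diagonal, and $\Sigma_0$ has a bounded number of nonzero entries per row;
\item $B$ and $\Sigma_0$ have condition numbers at most $2$, and their entries come from a fixed finite set of rationals.
\end{itemize}
\end{theorem}
\begin{proof}
\textbf{The gap.} Take $m,c,a,b$ from Proposition \ref{prop:well}. Choose $\alpha<a$ and $\beta>b$ so that Lemma \ref{lem:clip} applies to all $(M,C)$ near $(mI,cI)$ in operator norm. Put
\[
h_a=h_b=h,\qquad I_a=[\alpha,\tfrac{a+b}2],\qquad I_b=[\tfrac{a+b}2,\beta].
\]
This is a double well with $\gamma>0$.

Given an instance $(W,L,F_0)$ of Proposition \ref{prop:core}, define the system by \eqref{MC} and \eqref{realize}. Every $\Sigma$ with spectrum in $[\alpha,\beta]$ occurs in \eqref{Eobj} for some reflection $Z$. So Propositions \ref{prop:J} and \ref{prop:exp}, with Lemma \ref{lem:clip}, give
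\[
\OPT=J_0+\min_Z\cE(Z)=J_0+E_0+\frac{\gamma\delta^2}8\min_ZF(Z)+\cO(\delta^3n).
\]
Fix $\delta$ small, independently of $n$. Then the YES and NO cases are separated by at least $\gamma\delta^2\eta_0n/16$. We may also arrange that $B$ and $\Sigma_0$ have condition numbers below $3/2$.

\textbf{Rational data.} The matrix $W$ is diagonal and $L$ has zero diagonal. Hence $J_0+E_0=\sum_i\xi(W_{ii})$ for a fixed function $\xi$, which is evaluated at finitely many points. The entries of $B$ and $\Sigma_0$ also range over a fixed finite set of reals.

Replace these finitely many numbers, and $\gamma\delta^2$, by rationals within a constant distance $\iota$, keeping zeros as zeros. By sparsity, $B$ and $\Sigma_0$ move by $\cO(\iota)$ in operator norm. By \eqref{J}, Weyl's inequality and $|f'|\le1$, the function $J$ moves by $\cO(\iota n)$, uniformly on $\alpha I\preceq\Sigma\preceq\beta I$. Therefore $\OPT$ moves by $\cO(\iota n)$. So does the threshold $J_0+E_0+\gamma\delta^2F_0/8$, since $F_0=\cO(n)$.

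For small $\iota$, half of the gap remains. The rationals used depend only on $g$, so the reduction takes polynomial time.

\textbf{Relative error.} We have $0\le\OPT\le J(I)=\cO(n)$. An approximation within a factor $1+\varepsilon_g$ thus has additive error $\cO(\varepsilon_gn)$. For small $\varepsilon_g$, it distinguishes the two cases.
\end{proof}

\subsection{The dichotomy}
Call a family of instances \emph{bounded} if the spectra of $M$ and $C$ lie in a fixed compact subset of $(0,\infty)$.

\begin{theorem}\label{thm:dich}
Assume \textbf{A1}--\textbf{A5} and $\liminf_{s\to\infty}g(s)/\sqrt s=0$.
\begin{itemize}
\item If $g(s)-\log s$ is convex, then every instance has a unique optimal gain. On every bounded family, the recursion \eqref{rec} finds $\Sigma^\star$ to accuracy $\varepsilon$ in $\cO(\log(n/\varepsilon))$ steps.
\item Otherwise, some scalar instance has two optimal gains, and there is a bounded family on which $\OPT$ is NP-hard to approximate within some constant factor.
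\end{itemize}
\end{theorem}
\begin{proof}
The first case is Theorem \ref{thm:easy}. For the second, it suffices to verify \eqref{H}, since the instances in Theorem \ref{thm:hard} form a bounded family.

We use the notation of the proof of Proposition \ref{prop:well}, with $m=0$. Suppose that $q(s_0)>0$ and that \eqref{H} fails. Then $r_0(s_0)>0$, and $\chi_0$ is nondecreasing by \eqref{chi}. Hence
\[
r_0(s)\big(1+r_0(s)\big)\ge\chi_0(s_0)\,s>0\qquad(s\ge s_0).
\]
So, for large $s$, the derivative $g'(s)=(1+r_0(s))/s$ is at least a positive constant times $s^{-1/2}$. This contradicts the growth assumption.
\end{proof}

\section{Examples}\label{sec:ex}
In this section, $\omega>0$ is a fixed weight on the terminal cost.

\subsection{Fisher--Rao terminal cost}
\begin{corollary}\label{cor:FR}
For every $\omega>0$, problem \eqref{OCP} with
\[
\phi(\Sigma_1,\Sigma_d)=\frac\omega2\big\|\log\big(\Sigma_d^{-1/2}\Sigma_1\Sigma_d^{-1/2}\big)\big\|^2
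\]
is NP-hard to approximate within some constant factor. The recursion \eqref{rec} solves those instances for which Lemma \ref{lem:clip} allows $\beta\le\exp(1+1/\omega)$.
\end{corollary}
\begin{proof}
The function $g=\frac\omega2\log^2s$ satisfies \textbf{A4}--\textbf{A5} and is $o(\sqrt s)$. Moreover, $s^2h''=1+\omega(1-\log s)$, which is negative exactly for $s>\exp(1+1/\omega)$. Apply Theorems \ref{thm:dich} and \ref{thm:easy}.
\end{proof}

\subsection{Kullback--Leibler, Stein and R\'enyi terminal costs}
Write $\mathcal{N}_1:=\mathcal{N}(0,\Sigma_1)$ and $\mathcal{N}_d:=\mathcal{N}(0,\Sigma_d)$. The cost $\omega\,\mathrm{KL}(\mathcal{N}_1\|\mathcal{N}_d)$ is convex, so Theorem \ref{thm:easy} applies for all $\omega$. The costs in the table below are nonconvex for every $\omega>0$.
\[
\renewcommand{\arraystretch}{1.6}
\begin{array}{l|l|c}
\text{divergence}&g(s)/\omega&\omega_c\\\hline
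\mathrm{KL}(\mathcal{N}_d\|\mathcal{N}_1)&\frac12(s^{-1}-1+\log s)&2\\
\text{symmetric Stein}&\log\frac{1+s}2-\frac12\log s&2\\
\text{R\'enyi }\mathrm{D}_t(\mathcal{N}_1\|\mathcal{N}_d),\ 0<t<1&\frac{\log(t+(1-t)s)}{2(1-t)}-\frac12\log s&2(1-t)/t
\end{array}
\]

\begin{corollary}\label{cor:KL}
For each cost in the table, the tractable case of Theorem \ref{thm:dich} holds if $\omega\le\omega_c$, and the NP-hard case holds if $\omega>\omega_c$.
\end{corollary}
\begin{proof}
Each $g$ satisfies \textbf{A4}--\textbf{A5} and grows logarithmically. In the first row, $s^2h''=1-\omega/2+\omega/s$. In the third,
\[
s^2h''=1+\frac\omega2-\frac\omega{2(1-t)}\Big(\frac{(1-t)s}{t+(1-t)s}\Big)^2.
\]
The second row is the case $t=\frac12$ of the third. In all three rows, $\inf_ss^2h''(s)=1-\omega/\omega_c$.
\end{proof}

\subsection{Gromov--Wasserstein terminal cost}
Let $\lambda_i(\cdot)$ denote the ordered eigenvalues, and consider
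\begin{equation}\label{GW}
\phi(\Sigma_1,\Sigma_d)=\omega\big(\tr\Sigma_1-\tr\Sigma_d\big)^2+2\omega\sum_i\big(\lambda_i(\Sigma_1)-\lambda_i(\Sigma_d)\big)^2.
\end{equation}
For $\omega=4$, this is the squared Gaussian Gromov--Wasserstein distance \cite{DDS} used in \cite{MK}. It is not of the form \eqref{phig}. It also leads to $\gamma<0$, which we handle by doubling the dimension.

\begin{theorem}\label{thm:GW}
For every $\omega>0$, problem \eqref{OCP} with the cost \eqref{GW} is NP-hard to approximate within some constant factor. This holds even when $A=Q=0$, $B$ is constant and diagonal, and $\Sigma_d=\diag(I,2I)$.
\end{theorem}
\begin{proof}
We work in dimension $2n$. We use Sec.~\ref{sec:opt} with $\Psi_{t_1}=I$, so that $\Sigma=\Sigma_1$.

\textbf{The double well.} Take $c=1$ and
\[
h_a(s)=2\omega(s-1)^2-\log s,\qquad h_b(s)=2\omega(s-2)^2-\log s.
\]
The functions $e_a,e_b$ are strongly convex, and their minimizers $a<b$ depend continuously on $m\ge0$. At $m=0$ we have $a>1$ and $b>2$. Both minimizers tend to $0$ as $m\to\infty$. Fix $m>0$ with $a+b=3$.

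Add a constant $c_0$ to $h_b$ so that $e_a(a)=e_b(b)$. Take $I_a=I_b=[\alpha,\beta]$, with $\alpha,\beta$ chosen as in the proof of Theorem \ref{thm:hard} and $\beta\ge2$. By \eqref{fder},
\[
e_x''(x)>f''(x)+\frac1{x^2}=\frac1{\rho_x^2\kappa_x}.
\]
Hence $1/(\kappa_x^2e_x''(x))<\rho_x^2/\kappa_x<\kappa_x/4$, and so $\gamma<0$.

\textbf{Doubling.} Let $(W,L,F_0)$ be an instance of Proposition \ref{prop:core}, and let $\Lambda$ be a large constant. Put $W_\Lambda:=W+\Lambda I$ and
\[
\tilde W:=\begin{bmatrix}W_\Lambda&0\\0&-W_\Lambda\end{bmatrix},\qquad\tilde L:=\begin{bmatrix}0&L\\L&0\end{bmatrix},\qquad Z=\begin{bmatrix}Z_1&U\\U^\top&Z_2\end{bmatrix}.
\]
Define $M,C$ by \eqref{MC} with $(\tilde W,\tilde L)$, and $B,\Sigma_0$ by \eqref{realize}. For a reflection $Z$, the parallelogram law gives $\|[\tilde W,Z]\|^2=4\|\tilde W\|^2-\|\tilde WZ+Z\tilde W\|^2$. So \eqref{expansion} becomes
\[
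\cE(Z)=\tilde E_0+\frac{|\gamma|\delta^2}8\tilde F(Z)+\cO(\delta^3n),
\]
where $\tilde E_0:=E_0-\frac12|\gamma|\delta^2\|\tilde W\|^2$ and
\[
\tilde F(Z):=2F(U)+\sum_{i=1}^2\|W_\Lambda Z_i+Z_iW_\Lambda\|^2.
\]

\textbf{NO case.} We have $UU^\top=I-Z_1^2$. By \eqref{polar}, $U$ is within $\|Z_1\|$ of an orthogonal matrix. On the set $\|U\|_2\le1$, the function $F$ is $c_2\sqrt n$-Lipschitz, with $c_2$ independent of $\Lambda$. Therefore, for large $\Lambda$,
\[
\tilde F(Z)\ge2(F_0+\eta_0n)-2c_2\sqrt n\,\|Z_1\|+4\Lambda^2\|Z_1\|^2\ge2F_0+\eta_0n.
\]
Now drop the first term of \eqref{GW} and move the eigenvalues of $\Sigma$ into $[\alpha,\beta]$. By Lemma \ref{lem:clip} and $\alpha\le1<2\le\beta$, neither operation increases the cost. Label the $n$ smallest eigenvalues by $a$ and the others by $b$. This gives
\[
\OPT\ge J_0-c_0n+\tilde E_0+\frac{|\gamma|\delta^2}8(2F_0+\eta_0n)-\cO(\delta^3n).
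\]

\textbf{YES case.} Take $Z_1=Z_2=0$ and a reflection $U$ with $F(U)\le F_0$. Then $\tr Z=\tr\tilde W=\langle\tilde W,Z\rangle=0$. The last part of Proposition \ref{prop:exp} gives a $\Sigma$ with $n$ eigenvalues near $a$ and $n$ near $b$. Its trace is exactly $n(a+b)=\tr\Sigma_d$, so the first term of \eqref{GW} vanishes. Hence
\[
\OPT\le J_0-c_0n+\tilde E_0+\frac{|\gamma|\delta^2}8\,2F_0+\cO(\delta^3n).
\]

For a small fixed $\delta$, the gap is a positive constant times $n$. Also $0\le\OPT\le J(\Sigma_d)=\cO(n)$. We finish by rounding as in the proof of Theorem \ref{thm:hard}, which changes $J$ but leaves $\phi$ unchanged.
\end{proof}

\section{Concluding Remarks}\label{sec:end}
For the slowly growing costs of Theorem \ref{thm:dich}, the complexity of LQ covariance steering is decided by whether $g(s)-\log s$ is convex. For the Fisher--Rao question of \cite{SH}, this rules out, unless $\mathrm{P}=\mathrm{NP}$, any recursion that reaches the global optimum to a prescribed relative accuracy in polynomial time.

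The results have three limitations. First, the classification does not cover functions $g$ for which $h$ is nonconvex and \eqref{H} fails; such functions grow at least like $\sqrt s$. Second, the inapproximability factors that we obtain are close to one, and we do not know whether some larger constant factor is achievable. Third, hardness concerns growing $n$, so it does not preclude global methods in a small fixed dimension or efficient methods for finding stationary points.

\appendix[Auxiliary Lemmas]
Both lemmas use the notation of the proof of Proposition \ref{prop:core}. Their implied constants are absolute.

\begin{lemma}[Almost commuting matrices are almost sign matrices]\label{lem:rigid}
For every orthogonal $\nu\times\nu$ matrix $V$, there is $y\in\{\pm1\}^N$ with
\[
\|V-Z_y\|=\cO\Big(\max_k\|[V,\Omega_k]\|+\sqrt N\Big).
\]
\end{lemma}
\begin{proof}
The group $\mathrm{SL}_3(\mathbb{Z})$ has Kazhdan's property (T) \cite{BHV}. That is, there is an absolute constant $c_T$ with the following property. In every orthogonal representation, the distance from a vector to the invariant subspace is at most $c_T$ times its largest displacement under the six elementary generators.

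Apply this to the conjugation action on $\nu\times\nu$ matrices. Let $\bar V$ be the average of $V$ under the finite permutation group generated by the $\Omega_k$. Then
\[
\|\bar V\|_2\le1,\qquad\|V-\bar V\|\le c_T\max_k\|[V,\Omega_k]\|.
\]

The entries of $\bar V$ are constant on orbits of ordered pairs of points. For $l\ne l'$, the group maps onto $\mathrm{SL}_3(\mathbb{F}_{p_l})\times\mathrm{SL}_3(\mathbb{F}_{p_{l'}})$, by the Chinese remainder theorem applied to powers of the generators. So it is doubly transitive on each $\cX_l$, and transitive on $\cX_l\times\cX_{l'}$. Hence $\bar V=\Delta+V'$, where $\Delta$ is diagonal and equal to a constant $t_l$ on $\cX_l$, and $V'$ is constant on each block $\cX_l\times\cX_{l'}$, including $l=l'$.

Each $t_l$ is an eigenvalue of $\bar V$, on the vectors of sum zero supported in $\cX_l$. So $|t_l|\le1$ and $\|V'\|_2\le2$. Since $V'$ has rank at most $N$, we get $\|V'\|\le2\sqrt N$.

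Let $y_l$ be the sign of $t_l$, with either choice if $t_l=0$. Then $Z_y$ is a nearest orthogonal matrix to $\Delta$. Therefore
\[
\|V-Z_y\|\le2\|V-\Delta\|\le2\|V-\bar V\|+4\sqrt N.\qedhere
\]
\end{proof}

\begin{lemma}[Eliminating the off-diagonal blocks]\label{lem:block}
Let $W,L$ be as in \eqref{WL}.
\begin{itemize}
\item[(i)] Every orthogonal $U$ satisfies $F(U)+\|T\|^2\ge\frac12\min\cR-\cO(\nu/\lambda)$.
\item[(ii)] For any reflections $V_1,\dots,V_9$, some reflection $U$ satisfies $F(U)+\|T\|^2\le\frac12\cR(V_1,\dots,V_9)+\cO(\nu/\lambda)$.
\end{itemize}
\end{lemma}
\begin{proof}
Define a block matrix $X$ by $X_{ij}:=\lambda|i-j|\,U_{ij}$. By \eqref{WL},
\begin{equation}\label{square}
F(U)+\|T\|^2=\|X-T\|^2.
\end{equation}

\textbf{(i)} We may assume that $U$ minimizes $F$. Then $F(U)\le F(I)=0$, so $\|X\|\le2\|T\|=\cO(\sqrt\nu)$. Hence $\|U_{ij}\|=\cO(\sqrt\nu/\lambda)$ for $i\ne j$.

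For $i<j$, the $(i,j)$ block of $U^\top U=I$ reads
\[
U_{ii}^\top X_{ij}+X_{ji}^\top U_{jj}=-\lambda|i-j|\sum_{k\ne i,j}U_{ki}^\top U_{kj}.
\]
The right side has trace norm $\cO(\nu/\lambda)$. The matrix $\Theta_{ij}:=U_{ii}^\top T_{ij}+T_{ij}U_{jj}$ has operator norm at most $6$. Since $T_{ij}=T_{ji}^\top$, it follows that
\begin{align*}
\|\Theta_{ij}\|^2&=\big\langle\Theta_{ij},\,U_{ii}^\top(T_{ij}-X_{ij})+(T_{ji}-X_{ji})^\top U_{jj}\big\rangle+\cO(\nu/\lambda)\\
&\le\tfrac12\|\Theta_{ij}\|^2+\|T_{ij}-X_{ij}\|^2+\|T_{ji}-X_{ji}\|^2+\cO(\nu/\lambda).
\end{align*}
Summing over $i<j$ gives $\|X-T\|^2\ge\frac12\sum_{i<j}\|\Theta_{ij}\|^2-\cO(\nu/\lambda)$.

Let $V_i$ be a polar factor of $U_{ii}$. By \eqref{polar},
\[
\|U_{ii}-V_i\|^2\le\sum_{k\ne i}\|U_{ki}\|^2=\cO(\nu/\lambda^2).
\]
Replacing each $U_{ii}$ by $V_i$ therefore changes $\|\Theta_{ij}\|^2$ by $\cO(\nu/\lambda)$. This proves (i).

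\textbf{(ii)} Put $V:=\diag(V_1,\dots,V_9)$ and $X^0:=(T-VTV)/2$. Define $\Xi_{ij}:=X^0_{ij}/(\lambda|i-j|)$ for $i\ne j$, and $\Xi_{ii}:=0$. Then $\Xi$ is symmetric, $V\Xi=-\Xi V$, and $\|\Xi\|_2=\cO(1/\lambda)$.

Since $(V+\Xi)^2=I+\Xi^2$, the matrix $U:=(V+\Xi)(I+\Xi^2)^{-1/2}$ is a reflection. It differs from $V+\Xi$ by $\cO(\lambda^{-2})$ in operator norm, so $\|X-X^0\|=\cO(\sqrt\nu/\lambda)$. Finally,
\[
\|X^0-T\|^2=\tfrac14\|VT+TV\|^2=\tfrac12\cR(V_1,\dots,V_9),
\]
and (ii) follows from \eqref{square}.
\end{proof}

\end{document}
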